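# Huber's bound for oracles that collude in small cells

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fraction $\alpha<1/2$ of the reports is corrupt and the rest are $\mathcal N(\mu,1)$, no estimator of $\mu$ has worst-case error below Huber's bound $b=\Phi^{-1}\big(\frac1{2(1-\alpha)}\big)$. The attack behind this bound uses the exact value of $\mu$. Mea (2024) introduced the Local Density Estimator (LDE) to do better against attackers who lack that value. We determine how far such an improvement can go when the corrupt oracles collude in cells of size $k$, each cell seeing only its own $k$ observations.

We work in the continuous model, with translation equivariant estimators. Against cells whose rules commute with translations, the minimax error is exactly $b\sqrt{1-1/k}$. Against arbitrary rules, with the error averaged over $\mu$ in a fixed interval, it is $b\,(1-\frac1{2k}+o(\frac1k))$ as $k\to\infty$. The LDE improves on Huber's bound by the right order $1/k$ but misses the constant, and we construct a correction that reaches it. Finally, for $n$ oracles with independent signals of fixed variance below $1$, and rules that commute with translations, the minimax error exceeds its limit by $\Theta(1/\log n)$.

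# Chapter 1. Introduction

### 1.0.1 What a corrupt oracle knows

A permissionless price feed collects reports from many oracles and combines them into one number. Some oracles may profit from moving that number. The classical worst-case attack adds votes so that the histogram becomes symmetric about a false value, and to do so it must know the ground truth.

Mea (2024) questions this assumption, since a corrupt oracle has no obvious source of information that an honest one lacks. That thesis proposes the LDE and argues that it beats Huber's bound when the attacker only knows an interval containing $\mu$. It gives no lower bound for such attackers.

A corrupt oracle does have its own observation, and it can share it with a few accomplices. We give the attackers this information and ask for the best possible estimator. It turns out that pairs already force more than 70% of Huber's bound, and cells of ten more than 94%.

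### 1.0.2 Attackers in the literature

**Omniscient attackers** – Huber (1964) allows any contaminating distribution. The minimax bias is $b$, and the median attains it.

**Mean-shift attackers** – Each outlier is a shifted copy of an honest observation, and consistent estimation becomes possible. For Gaussian noise and fixed $\alpha<1/2$, Kotekal and Gao (2024) show that the minimax error is of order $(\log n)^{-1/2}$. Diakonikolas et al. (2025, 2026) treat high dimension and other noise laws, and Wang, Chai and Gao (2026) treat confidence intervals. In our terms this is the case $k=1$, with rules that commute with translations.

**Byzantine sensors** – Attackers that falsify their own quantized observations have been studied in distributed inference, for example by Nadendla, Han and Varshney (2013).

Chapter 2 finds the exact minimax error along the whole range between the first two models. This follows from a short reduction to Huber's argument. We then show that the LDE is suboptimal throughout the range, and we find the finite-sample rate in its interior.

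Chapter 3 contains the main result. It drops the assumption that the attackers' rules commute with translations, on which the Fourier methods for mean-shift contamination rest. The exact formula then fails at $k=1$. Nevertheless, its first-order term $-b/(2k)$ remains correct against every strategy, for the averaged error.

# Chapter 2. Estimators against local attackers

## 2.1 Continuous model

The fraction $\alpha\in(0,1/2)$ and the honest variance are known, and we scale the latter to $1$. Put $\beta=1-\alpha$, so that $\beta\Phi(b)=1/2$. We write $\varphi_{t,s}$ for the density of $\mathcal N(t,s^2)$, with $\varphi_t=\varphi_{t,1}$ and $\varphi=\varphi_0$. We identify a density with its measure. The positive and negative parts of a function $v$ are $v_+$ and $v_-$.

**Definition 2.1.0.1.** *Let $0<\tau\le1$. A corrupt oracle sees a signal $S\sim\mathcal N(\mu,\tau^2)$. A strategy is a Markov kernel $K$, where $K(s,\cdot)$ is the law of the report given the signal $s$. The estimator sees the histogram*

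$$F_{\mu,K}=\beta\varphi_\mu+\alpha A_\mu,\qquad A_\mu=\int K(s,\cdot)\,\varphi_{\mu,\tau}(s)\,ds .$$

*A shift strategy reports $S$ plus an independent shift, whose law $Q$ is arbitrary.*

As in Mea (2024), the population is so large that the histogram is identified with its expectation. Attackers with a given $\tau$ can imitate any larger $\tau$ by adding noise to their signals.

**Claim 1.** Let the corrupt oracles form cells of size $k$, and let the reports of a cell be any randomized function of its $k$ independent $\mathcal N(\mu,1)$ observations. The resulting histograms are exactly those of Definition 2.1.0.1 with $\tau^2=1/k$. Rules that commute with translations correspond to shift strategies.

*Proof.* The cell average $S$ has law $\mathcal N(\mu,1/k)$. The residuals are independent of $S$, and their law does not depend on $\mu$. Let $K(s,\cdot)$ be the law of the report of a uniformly chosen member when the average is $s$. If the rule commutes with translations, $K(s,\cdot)$ is the translate of $K(0,\cdot)$ by $s$. If cells use different rules, average their kernels. Conversely, every member can apply a given $K$ to $S$. □

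**Definition 2.1.0.2.** *An estimator is a measurable, translation equivariant function $T$ of the histogram. Its error against shift strategies, and its averaged error against all strategies over a bounded interval $I$, are*

$$e_\tau(T)=\sup_{\mu,\ K\text{ shift}}|T(F_{\mu,K})-\mu|,\qquad 
\bar e_{\tau,I}(T)=\sup_K\frac1{|I|}\int_I|T(F_{\mu,K})-\mu|\,d\mu .$$

In the second quantity the attackers know the interval $I$, as in Mea (2024), and have their signals as well. They may also draw a common random plan in advance, since that is a mixture of strategies. Some averaging is needed: attackers can play Huber's attack for a guessed value of $\mu$, and a supremum over $\mu$ would make the guess correct.

Under a shift strategy the error does not depend on $\mu$. Hence $\bar e_{\tau,I}(T)\ge e_\tau(T)$.

## 2.2 The local Huber bound

Put $\rho=\sqrt{1-\tau^2}$. The histograms produced by shift strategies at the ground truth $\mu$ are exactly

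$$F=\varphi_{0,\tau}*P,\qquad P=\beta\,\mathcal N(\mu,\rho^2)+(\text{any nonnegative measure of mass }\alpha).\tag{2.2.0.1}$$

The Gaussian characteristic function has no zeros, so $F$ determines $P$. We call the median of $P$ the *deconvolved median* of $F$.

For $\rho,\eta>0$ we will use the odd function

$$v_\eta(x)=\varphi_{\eta,\rho}(x)-\varphi_{-\eta,\rho}(x)=\frac{2}{\rho\sqrt{2\pi}}\,e^{-(x^2+\eta^2)/(2\rho^2)}\sinh\frac{\eta x}{\rho^2}.$$

Its positive and negative parts each have mass $2\Phi(\eta/\rho)-1$. Moreover,

$$v_\eta(x)\ge ax\qquad\text{for }0\le x\le2,\quad \rho b\le\eta\le b,\tag{2.2.0.2}$$

where $a>0$ depends only on $\alpha$ and on a positive lower bound for $\rho$.

**Theorem 2.2.0.1.** *For every $\tau\in(0,1]$,*

$$\inf_T e_\tau(T)=b\sqrt{1-\tau^2},$$

*and the deconvolved median attains the infimum.*

*Proof.* If $\rho=0$, then $P$ has an atom of mass at least $\beta>1/2$ at $\mu$, so its median is $\mu$.

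If $\rho>0$, we apply Huber's argument to $P$. Its distribution function is strictly increasing. Each of the half-lines $(-\infty,\mu+\rho b]$ and $[\mu-\rho b,\infty)$ has mass at least $\beta\Phi(b)=1/2$. So the median is within $\rho b$ of $\mu$.

For the lower bound take $\eta=\rho b$ and $v=v_\eta$. Both $\beta v_+$ and $\beta v_-$ have mass $\beta(2\Phi(b)-1)=\alpha$, and

$$\beta\varphi_{-\eta,\rho}+\beta v_+=\beta\varphi_{\eta,\rho}+\beta v_- .$$

By (2.2.0.1), the same histogram arises at $\mu=-\eta$ and at $\mu=\eta$. Any estimate is at distance at least $\eta$ from one of them. □

## 2.3 The earlier candidates

**Median** – The median gains nothing from the attackers' ignorance. Under a constant shift tending to infinity, its error tends to $b$ for every $\tau$.

**LDE** – The LDE maximizes over $t$ the total mass of $\min(F,\beta\varphi_t)$. This mass is at most $\beta$, with equality at $t=\mu$. The set of maximizers is therefore

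$$\mathcal S(F)=\{t: F\ge\beta\varphi_t\}.$$

This set is closed. If it contains $t<t'$, then $F\ge\beta\max(\varphi_t,\varphi_{t'})$. The right side has mass $2\beta\Phi((t'-t)/2)$, so $t'-t\le2b$. Let $t_-\le t_+$ be the smallest and largest points of $\mathcal S(F)$. Mea (2024) breaks ties by taking the centre of the set of maximizers, which we read as

$$\mathrm{LDE}(F)=(t_-+t_+)/2 .$$

**Theorem 2.3.0.1.** *There is $c>0$, depending only on $\alpha$, such that for every $\tau\in(0,1]$,*

$$e_\tau(\mathrm{LDE})\ge b\sqrt{1-\tau^2}+c\tau^2 .$$

*Proof.* We use two attacks. In both, the attackers' density is $o(\varphi_\mu(x))$ as $x\to-\infty$. Since $\varphi_t(x)/\varphi_\mu(x)\to\infty$ there for every $t<\mu$, this forces $t_-=\mu$. Put $d=\alpha/(\beta\sqrt e)<1$.

*Case $\rho b\le d/4$.* Take $\mu=0$ and $Q=\mathcal N(1,\rho^2)$, so that $F=\beta\varphi_0+\alpha\varphi_1$. Convexity gives $e^{dx}\le1+de^x$, and hence $\beta\varphi_d\le F$. The error is at least $d/2\ge\rho b+d/4$.

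*Case $\rho b>d/4$.* Now the constant $a$ in (2.2.0.2) depends only on $\alpha$. Put

$$a'=ae^{-16}/2,\qquad \eta=\min\{b,\ \rho(b+a'\tau^2)\},\qquad \mu=-\eta,\qquad v=v_\eta .$$

Let $\Lambda$ and $\Lambda'$ be the uniform laws on $[\tau,2\tau]$ and $[-2\tau,-\tau]$. By (2.2.0.2), $v_+\ge a\tau^2\Lambda$ and $v_-\ge a\tau^2\Lambda'$. So the measure

$$\nu=v_++a'\tau^2(\delta_{3\tau}-2\Lambda)$$

is nonnegative. Since $2\varphi\le1$, its mass is $2\Phi(\eta/\rho)-1-a'\tau^2\le2\Phi(b)-1=\alpha/\beta$.

For $x\ge4\tau$ we have $2(\Lambda*\varphi_{0,\tau})(x)\le2\varphi_{2\tau,\tau}(x)\le\varphi_{3\tau,\tau}(x)$. For $x\le4\tau$ we have $(\Lambda*\varphi_{0,\tau})(x)\le e^{16}(\Lambda'*\varphi_{0,\tau})(x)$, because $\varphi_{s,\tau}(x)/\varphi_{-s,\tau}(x)=e^{2sx/\tau^2}$. Together these give

$$(\nu-v)*\varphi_{0,\tau}\ge\tau^2\,(a\Lambda'+a'\delta_{3\tau}-2a'\Lambda)*\varphi_{0,\tau}\ge0 .$$

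In (2.2.0.1), use the measure $\beta\nu$ and put any remaining mass at $0$. Then

$$F\ge\beta\varphi_{-\eta}+\beta\, v*\varphi_{0,\tau}=\beta\varphi_\eta .$$

So $t_+\ge\eta$, and the error is at least $\eta\ge\rho b+\tau^2\min\{b/2,\rho a'\}$. Finally, $\rho>d/(4b)$. □

## 2.4 Extension to finitely many oracles

Suppose now that we see $n$ independent reports from (2.2.0.1). Thus every corrupt oracle has its own independent signal and uses a shift strategy. Let $r_n$ be the infimum of all $r$ for which some function $T_n$ of the reports satisfies $\mathbb P(|T_n-\mu|>r)\le1/4$ for all $\mu$ and $Q$.

**Theorem 2.4.0.1.** *Fix $\alpha$ and $\tau\in(0,1)$. There are $c,C>0$ such that for all large $n$,*

$$\frac c{\log n}\le r_n-b\sqrt{1-\tau^2}\le\frac C{\log n}.$$

The upper bound uses a deconvolution kernel, as in Fan (1991) and Hall and Lahiri (2008). The lower bound matches characteristic functions on a long interval, as in Cai and Jin (2010) and Kotekal and Gao (2024).

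*Proof.* We use the inequality $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$, which follows from Cauchy–Schwarz and Plancherel.

*Upper bound.* Let $V$ have density proportional to $(\sin(x/4)/x)^4$. It is symmetric with finite variance, and its characteristic function $g$ is $C^2$ and supported in $[-1,1]$. Put $\Omega=\sqrt{\log n}/(2\tau)$, and define $\psi$ by $\hat\psi(\xi)=g(\xi/\Omega)e^{\tau^2\xi^2/2}$. Then $\int\psi=1$, and for large $n$,

$$\|\psi\|_1\le C\Omega^{3/2}n^{1/8}\le n^{1/4}.$$

Let $H_n$ and $H$ be the convolutions of $\psi$ with the empirical and the true distribution function of the reports. These two distribution functions differ by more than $x$ in supremum norm with probability at most $2e^{-2nx^2}$ (Massart, 1990). So $\|H_n-H\|_\infty\le2n^{-1/4}$ with probability at least $3/4$.

The function $H$ is the distribution function of $Y+V/\Omega$, where $Y\sim P$ is independent of $V$. Since $\mathbb EV=0$, Taylor's formula gives

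$$\beta\Phi\Big(\frac{t-\mu}\rho\Big)-\frac C{\Omega^2}\le H(t)\le\alpha+\beta\Phi\Big(\frac{t-\mu}\rho\Big)+\frac C{\Omega^2}.$$

The function $H_n$ is continuous with limits $0$ and $1$. Let $T_n$ be the smallest solution of $H_n(t)=1/2$. With probability at least $3/4$ we get $\beta\Phi(|T_n-\mu|/\rho)\le1/2+C/\log n$, which proves the upper bound.

*Lower bound.* Let $\zeta(x)=\int_1^2 h(\xi)\sin(\xi x)\,d\xi$, where $h\ge0$ is a nonzero smooth function with compact support in $(1,2)$. Then $\zeta$ is an odd Schwartz function, and $z:=\int_0^\infty\zeta=\int h(\xi)\xi^{-1}d\xi>0$. Scale $h$ so that $\|\zeta'\|_\infty\le a$.

Now put $\Omega=2\sqrt{\log n}/\tau$. For $\eta\in[\rho b,b]$ let $\nu(x)=v_\eta(x)-\zeta(\Omega x)/\Omega$. This function is odd, and it is nonnegative on $[0,1]$ by (2.2.0.2). Hence

$$\int\nu_\pm=\int_0^\infty|\nu|\le\int_0^\infty\nu+\frac2\Omega\int_1^\infty|\zeta(\Omega x)|\,dx=2\Phi(\eta/\rho)-1-\frac{z-o(1)}{\Omega^2}.$$

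Take $\eta=\rho\,(b+z/(2\Omega^2))$. For large $n$, the right side is at most $\alpha/\beta$. Add the same mass at $0$ to each of

$$\beta\varphi_{-\eta,\rho}+\beta\nu_+\qquad\text{and}\qquad\beta\varphi_{\eta,\rho}+\beta\nu_-$$

to make them probability measures. They are admissible in (2.2.0.1) for $\mu=-\eta$ and $\mu=\eta$, and their difference is $\beta\zeta(\Omega x)/\Omega$.

The Fourier transform of this difference is supported in $\Omega\le|\xi|\le2\Omega$. After convolution with $\varphi_{0,\tau}$, its $L^1$ norm is therefore at most $Ce^{-\tau^2\Omega^2/2}=Cn^{-2}$. The two laws of the sample are thus within $C/n$ in total variation. For $r<\eta$ the events $|T_n-\eta|\le r$ and $|T_n+\eta|\le r$ are disjoint, so they cannot each have probability at least $3/4$ under the respective law. Hence $r_n\ge\eta$. □

# Chapter 3. Estimators against arbitrary strategies

## 3.1 A plan agreed in advance

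Attackers need not use shift strategies. They can, for instance, agree on a grid and treat signals differently according to their position on it. The histogram then need not be a Gaussian convolution. The next claim shows that this freedom matters: at $\tau=1$, where Theorem 2.2.0.1 gives error zero, it restores an error of order $\alpha$ without any exchange of observations.

**Claim 2.** For every estimator $T$, every $\tau\in(0,1]$ and every interval $I$, we have $\bar e_{\tau,I}(T)\ge\alpha/9$.

*Proof.* It suffices to treat $\tau=1$. Let $h(x)=\frac12\operatorname{sech}(\pi x/2)$, the density with characteristic function $1/\cosh\xi$. The Fourier transform of $\varphi\cos$ is $e^{-1/2}e^{-\xi^2/2}\cosh\xi$, so $\sqrt e\,(\varphi\cos)*h=\varphi$.

Put $\eta=\alpha/(2\sqrt e)$ and $g(x)=\sqrt e\,(h(x-\eta)-h(x+\eta))$. Then

$$\int g=0,\qquad\|g\|_1\le2\sqrt e\,\eta=\alpha,\qquad(\varphi\cos)*g=\varphi_\eta-\varphi_{-\eta}.$$

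Fix a function $g_0\ge|g|$ with integral $\alpha$. The attackers draw a common uniform sign $\omega$ and, independently, a common uniform point $Z$ of the unit disc. On signal $s$, an oracle reports $s+\omega\eta+y$, where $y$ has density

$$\alpha^{-1}\big[g_0+(Z_1\cos s+Z_2\sin s)\,g\big].$$

Fix $\mu$, and write $Z_1\cos s+Z_2\sin s=Z_1'\cos(s-\mu)+Z_2'\sin(s-\mu)$. The point $Z'$ is again uniform on the disc. With the origin moved to $\mu+\omega\eta$, the histogram is

$$f_u=\tfrac\beta2(\varphi_\eta+\varphi_{-\eta})+g_0*\varphi+u_1(\varphi_\eta-\varphi_{-\eta})+u_2\,(\varphi\sin)*g,\qquad u=Z'-(\omega\beta/2,\,0).$$

The error is $|T(f_u)+\omega\eta|$. For the two signs, $u$ is uniform on two unit discs whose centres are $\beta<1$ apart. Their intersection has area at least $2\pi/3-\sqrt3/2$, and at each of its points the two errors add up to at least $2\eta$. So the expected error is at least $\eta\big(\frac23-\frac{\sqrt3}{2\pi}\big)>\alpha/9$. Average over $\mu\in I$ and apply Fubini's theorem. □

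## 3.2 A corrected estimator

The LDE is defined for every histogram of the model, but it ignores the votes left over once the two extreme normal curves are fitted. We will move it by a weighted count of the leftover votes near its own value. The next lemma supplies the weights.

**Lemma 3.2.0.1.** *Let $0<\delta<1/4$. There are $R\ge1$ and a finite real linear combination $p$ of functions $\sin(\xi y)$ such that*

$$q(y)=(1-\delta)e^{-y^2/(2R^2)}\qquad\text{and}\qquad\ell=q\,(1-p)$$

*satisfy*

$$\ell*\varphi\ge0,\qquad\theta:=-\int_0^\infty y\,\ell(y)\,dy\ge\frac12-\delta .$$

*Proof.* Put $\gamma=R^2/(R^2+1)$ and $\bar q=q*\varphi$, so that $\bar q(y)=(1-\delta)\sqrt\gamma\,e^{-y^2/(2(R^2+1))}$. Completing the square gives

$$\big((q\sin(\xi\,\cdot))*\varphi\big)(y)=\bar q(y)\,e^{-\gamma\xi^2/2}\sin(\gamma\xi y).$$

So for every finite combination $G$ of sines there is a $p$ with $(qp)*\varphi=\bar qG$.

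Let $G$ be a Fejér mean of the odd square wave with values $\pm1$ that is positive just to the right of $0$. Then $|G|\le1$, so $\ell*\varphi=\bar q(1-G)\ge0$. Convolution with $\varphi$ preserves first moments, and both $yqp$ and $y\bar qG$ are even. Hence

$$\theta=\int_0^\infty y\,\bar q\,G\,dy-\int_0^\infty y\,q\,dy .$$

Take the period of the square wave large, and then the order of the Fejér mean large. By dominated convergence, $\theta$ comes arbitrarily close to

$$\int_0^\infty y(\bar q-q)\,dy=(1-\delta)\big(R\sqrt{R^2+1}-R^2\big).$$

As $R\to\infty$ this tends to $(1-\delta)/2>1/2-\delta$. □

For $\tau<1$, put $L=\log(1/\tau)$ and $\lambda=1/(2\beta\varphi(b))$. Define the cutoff

$$\chi(u)=\begin{cases}1&0\le u\le\tau^2,\\[2pt] 1-\frac4L\log(u/\tau^2)&\tau^2\le u\le\tau^{7/4},\\[2pt] 0&u\ge\tau^{7/4}.\end{cases}$$

It is Lipschitz with constant $4/(L\tau^2)$, and $u\chi(u)\le\tau^{7/4}$.

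**Definition 3.2.0.2.** *Let $m=\mathrm{LDE}(F)$, and let $M=F-\beta\max(\varphi_{t_-},\varphi_{t_+})\ge0$ be the measure of leftover votes. Write $M[f]=\int f\big(\frac{x-m}\tau\big)M(dx)$. The corrected LDE is*

$$T^*(F)=m+\lambda\,\chi(M[q])\,M[qp].$$

The estimator depends on $\alpha$, $\delta$ and $\tau$, but not on $I$. The cutoff removes the correction when many votes are left over, because the LDE is then already well below Huber's bound. It does so slowly, so that the attackers gain almost nothing by switching it on and off.

## 3.3 The optimal first-order gain

**Theorem 3.3.0.1.** *Fix $\alpha$ and $0<\delta<1/4$. There is $\tau_0>0$ such that for all $\tau\le\tau_0$ and all intervals $I$ with $|I|\ge\sqrt\tau$,*

$$\bar e_{\tau,I}(T^*)\le b-\big(\tfrac12-2\delta\big)\,b\tau^2 .$$

*Consequently, as $\tau\to0$, uniformly over such intervals,*

$$\inf_T\bar e_{\tau,I}(T)=b\Big(1-\frac{\tau^2}2+o(\tau^2)\Big).$$

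*Proof.* The second statement follows from the first and Theorem 2.2.0.1, since $\delta$ is arbitrary.

Fix a strategy $K$. The constants $C$, and those in $O(\cdot)$, depend only on $\alpha$ and $\delta$, and $\tau$ is small in terms of these. For each $\mu$ define

$$D=b-|m-\mu|\ge0,\qquad\Delta=D+\tau^2 .$$

Thus $D$ is the gain of the LDE over Huber's bound. It is measurable, because the set of $(\mu,t)$ with $t\in\mathcal S(F_{\mu,K})$ is closed. Call $\mu$ *tight* if $D\le\tau^{3/2}$.

For each sign, define the following smooth functions of $\mu$:

$$N^\pm=\alpha\int q\Big(\frac{\pm(x-\mu)-b}\tau\Big)A_\mu(dx),\qquad U^\pm=\alpha\int\ell\Big(\frac{\pm(x-\mu)-b}\tau\Big)A_\mu(dx),$$

$$w^\pm=\int K\big(s,\{x:\pm(x-s)>0\}\big)\,\varphi_{\mu,\tau}(s)\,ds .$$

Put $X^\pm=w^\pm\chi(N^\pm)\in[0,1]$. Since $p$ is bounded,

$$|U^\pm|\le CN^\pm,\qquad\chi(N^\pm)|U^\pm|\le C\tau^{7/4},\qquad|T^*-m|\le C\tau^{7/4}.\tag{3.3.0.1}$$

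Reflecting the real line exchanges the two signs. It also changes the sign of $T^*$, because $q$ is even and $p$ is odd. So it suffices to prove each statement below for the sign $+$.

We will bound the gain of $T^*$ pointwise by $b\theta\tau^2$ plus the terms $\lambda X^\pm U^\pm$, and then show that these terms are almost nonnegative on average.

**Step 1: the histogram at a tight point.** Since $\mu\in[t_-,t_+]$, the half-width $(t_+-t_-)/2$ lies in $[b-D,b]$. So for every $\mu$,

$$M(\mathbb R)\le2\beta\big(\Phi(b)-\Phi(b-D)\big)\le D/\lambda+CD^2\le CD .\tag{3.3.0.2}$$

Now let $\mu$ be tight with $m>\mu$. Then $m=\mu+b-D$, $|t_--\mu|\le D$ and $|t_+-\mu-2b|\le2D$. We have

$$\alpha A_\mu=M+\beta\big(\max(\varphi_{t_-},\varphi_{t_+})-\varphi_\mu\big).$$

At $x=\mu+b+t$ the second term has density

$$\beta\big(\varphi(t-b)-\varphi(t+b)\big)_++O(D)=\frac b\lambda\max(t,0)+O(D+t^2),$$

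uniformly in $t\in\mathbb R$.

Integrate $f\big(\frac{x-\mu-b}\tau\big)$ against $\alpha A_\mu$, for $f=q$ or $f=\ell$. In the integral against $M$, moving the centre from $\mu+b$ to $m$ costs $O(D^2/\tau)$, by (3.3.0.2) and the boundedness of $f'$. The integral therefore equals

$$M[f]+\frac{b\tau^2}\lambda\int_0^\infty yf(y)\,dy+O(D^2/\tau+\tau D+\tau^3).$$

By tightness the error term is $O(\sqrt\tau\,\Delta)$, which is also $O(\tau^2)$. Thus

$$\lambda M[\ell]=b\theta\tau^2+\lambda U^++O(\sqrt\tau\,\Delta),\qquad|M[q]-N^+|\le C\tau^2,\qquad N^+\le C\Delta.\tag{3.3.0.3}$$

Next, $\alpha A_\mu\ge\beta(\varphi_{t_+}-\varphi_\mu)_+$. This measure has mass at least $\alpha-CD$ and is supported on $x\ge\mu+b/2$. The signal is at least $\mu+b/2$ with probability at most $4\tau^2/b^2$. Hence

$$w^-\le1-w^+\le C\Delta.\tag{3.3.0.4}$$

**Step 2: a pointwise bound.** We show that for every $\mu$,

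$$b-|T^*-\mu|\ge\delta D+b\theta\tau^2+\lambda(X^+U^++X^-U^-)-C\Delta/L.\tag{3.3.0.5}$$

Suppose that $\mu$ is not tight. By (3.3.0.1), the left side is at least $D-C\tau^{7/4}$ and the right side is at most $\delta D+C\tau^{7/4}$. Since $D>\tau^{3/2}$, the inequality holds.

Suppose that $\mu$ is tight with $m>\mu$. Then $T^*>\mu$. With $u=M[q]$, the identity $qp=q-\ell$ gives

$$b-|T^*-\mu|=D-\lambda\chi(u)u+\lambda\chi(u)M[\ell].$$

Since $q\le1-\delta$, (3.3.0.2) gives $\lambda u\le(1-\delta)D+CD^2$. With (3.3.0.3), we obtain

$$b-|T^*-\mu|\ge\delta D+\chi(u)\big(b\theta\tau^2+\lambda U^+\big)-C\sqrt\tau\,\Delta .$$

Three estimates turn this into (3.3.0.5).

- The Lipschitz bound for $\chi$ gives $(1-\chi(u))\tau^2\le4u/L\le CD/L$.
- The same bound, with (3.3.0.3) and (3.3.0.4), gives $|\chi(u)-X^+|\le C/L+C\Delta\le C/L$. Also $|U^+|\le C\Delta$.
- By (3.3.0.1) and (3.3.0.4), $|X^-U^-|\le C\tau^{7/4}\Delta$.

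**Step 3: averaging.** We show that

$$\int_I X^\pm U^\pm\,d\mu\ge-C\tau^{11/4}-\frac C{\sqrt L}\int_I\Delta\,d\mu.\tag{3.3.0.6}$$

Take the sign $+$ and drop it from the notation. For a signal $s$ and a report $x$, put

$$\Gamma_{s,x}(\mu)=q\Big(\frac{x-\mu-b}\tau\Big)\varphi_{\mu,\tau}(s),\qquad B_x(\mu)=1-p\Big(\frac{x-\mu-b}\tau\Big).$$

Then $N$ and $U$ are the integrals of $\Gamma_{s,x}$ and $B_x\Gamma_{s,x}$ against $\alpha K(s,dx)\,ds$. As a function of $\mu$, $\Gamma_{s,x}$ is a multiple of a normal density with standard deviation at most $\tau$. By Lemma 3.2.0.1, the mean of $B_x$ under this density is

$$\bar B_{s,x}=\frac{\ell*\varphi}{q*\varphi}\Big(\frac{x-s-b}\tau\Big)\ge0 .$$

Let

$$j_{s,x}(\mu)=\int_{-\infty}^\mu\big(B_x(t)-\bar B_{s,x}\big)\Gamma_{s,x}(t)\,dt .$$

The integrand has total integral zero and is bounded in absolute value by $C\Gamma_{s,x}$. So $|j_{s,x}(\mu)|$ is at most $C$ times the smaller of the two tails of $\Gamma_{s,x}$ at $\mu$. Mills' ratio $(1-\Phi(z))/\varphi(z)$ is bounded for $z\ge0$, and therefore $|j_{s,x}|\le C\tau\,\Gamma_{s,x}$.

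Let $J$ be the integral of $j_{s,x}$ against $\alpha K(s,dx)\,ds$. By Fubini's theorem $J$ is Lipschitz, and

$$|J|\le C\tau N,\qquad J'\le U\quad\text{almost everywhere}.$$

Since $X\ge0$ and $|XJ|\le C\tau^{11/4}$, integration by parts gives

$$\int_IXU\,d\mu\ge\int_IXJ'\,d\mu\ge-C\tau^{11/4}-C\int_I\tau|X'|\,N\,d\mu.\tag{3.3.0.7}$$

It remains to bound $X'$. For a corrupt oracle with signal $S$ and report $x$, let $Z=(S-\mu)/\tau$ and $Y=(x-\mu-b)/\tau$. Differentiating under the integral gives

$$\tau w'=\mathbb E[Z\mathbf 1_{x>S}]=-\mathbb E[Z\mathbf 1_{x\le S}],\qquad\tau N'=\alpha\,\mathbb E\big[q(Y)(Y/R^2+Z)\big].$$

Cauchy–Schwarz gives $\tau|w'|\le\sqrt{\min(w,1-w)}$. For $N'$, we use

$$\sup_{|y|>3R\sqrt L}|y|q(y)\le C\tau^2,\qquad\mathbb E\big[|Z|\mathbf 1_{|Z|>3\sqrt L}\big]\le\tau^2 ,$$

which give $\tau|N'|\le C\sqrt L\,N+C\tau^2$. The derivative of $\chi(u)$ is $-4/(Lu)$ on $(\tau^2,\tau^{7/4})$, and $\chi$ is constant on either side. Hence, almost everywhere,

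$$\tau|X'|N\le\tau^{7/4}\sqrt{\min(w,1-w)}+\frac C{\sqrt L}\,wN\,\mathbf 1_{N\le\tau^{7/4}} .$$

The right side is at most $C\Delta/\sqrt L$ for every $\mu$, as we now check.

- If $\mu$ is not tight, both terms are at most $C\tau^{7/4}\le C\tau^{1/4}D$.
- If $\mu$ is tight, (3.3.0.4) and its mirror image give $\min(w,1-w)\le C\Delta$. So the first term is at most $C\tau^{7/4}\sqrt\Delta\le C\tau^{3/4}\Delta$. In the second term, $N\le C\Delta$ when $m>\mu$, and $w\le C\Delta$ when $m<\mu$.

Inserting this bound in (3.3.0.7) proves (3.3.0.6).

**Step 4: conclusion.** Let $\bar D$ be the average of $D$ over $I$. Average (3.3.0.5), and use (3.3.0.6) and $|I|\ge\sqrt\tau$:

$$b-\frac1{|I|}\int_I|T^*-\mu|\,d\mu\ge\Big(\delta-\frac C{\sqrt L}\Big)\bar D+\Big(b\theta-\frac C{\sqrt L}-C\tau^{1/4}\Big)\tau^2 .$$

For small $\tau$ the first term is nonnegative, and the second is at least $(\frac12-2\delta)b\tau^2$. No constant depends on $K$ or $I$. □

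The proof also gives a guarantee for the uncorrected LDE against all strategies.

**Corollary 3.3.0.2.** *There is $c>0$, depending only on $\alpha$, such that for all $\tau\in(0,1]$ and all intervals with $|I|\ge\sqrt\tau$,*

$$b\sqrt{1-\tau^2}+c\tau^2\le\bar e_{\tau,I}(\mathrm{LDE})\le b-c\tau^2 .$$

*Proof.* The lower bound follows from Theorem 2.3.0.1. For the upper bound take $\delta=1/8$, and first let $\tau\le\tau_0$. By (3.3.0.2), $|T^*-m|\le CM(\mathbb R)\le CD$, so $b-|T^*-\mu|\le CD$. Theorem 3.3.0.1 then gives $C\bar D\ge b\tau^2/4$. For $\tau>\tau_0$, every strategy can be imitated at noise level $\tau_0$, so $C\bar D\ge b\tau_0^2/4$. Since $\tau\le1$, this suffices. □

# Chapter 4. Conclusion

In the continuous Gaussian model, the attackers' ignorance does allow an averaged error below Huber's bound, but a little collusion removes most of the benefit. Cells of size $k$ force every equivariant estimator to err by at least $b\sqrt{1-1/k}$. This is the exact minimax error against shift strategies, and it is correct up to $o(1/k)$ against all strategies for the averaged error. For large $k$ the LDE obtains a fraction of the available gain that stays away from both $0$ and $1$. Its corrected version obtains a fraction as close to $1$ as desired.

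Two questions remain open. The first is the exact minimax error against arbitrary strategies at a fixed $k$, which by Claim 2 differs from the formula at $k=1$. The second is the finite-sample behaviour beyond Theorem 2.4.0.1, which covers independent signals and shift strategies. With finitely many oracles, the reports within a cell are dependent, and an estimator might be able to use that dependence.
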